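# The Statistical Price of Compressive Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive learning replaces a dataset by the average of $m$ fixed features. For independent component analysis (ICA) with $n$ sources, Sheehan and Davies showed that $m=O(n^2)$ features determine the mixing matrix, and they observed a loss of statistical efficiency in experiments. In this paper we determine that loss, optimised over all feature maps. For identically distributed symmetric sources with regular tails and non-zero kurtosis, such as Laplace sources, the best sketch of size $m\le n^4$ retains a fraction $\Theta(m/n^4)$ of the Fisher information. For $m\ge\frac32n(n+1)$, the optimal asymptotic squared error from $N$ samples is $\Theta((n^2+n^6/m)/N)$, and a non-iterative decoder attains it. For far more general sources, we find the exact limiting efficiency when $n^k\ll m\ll n^{k+1}$: it is that of the moments of order at most $k$. For symmetric sources with infinite sixth moment, every sketch of polynomial size has vanishing efficiency. We close with open problems.

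## 1 Introduction

Compressive learning [2] summarises $N$ data points by a sketch, the empirical mean of a feature map $\Phi$ with values in $\mathbb R^m$. The map is fixed before the data arrive, so a sketch takes one pass to compute and can be merged with other sketches. The guiding principle of the field is that $m$ should be comparable to the number of model parameters.

Sheehan and Davies [1] established this principle for ICA. The fourth order cumulant tensor of $n$ mixed sources has about $n^4/24$ distinct entries, yet $O(n^2)$ Gaussian measurements of it determine the mixing matrix stably. They also measured the resulting loss of statistical efficiency for $n=6$ and found it moderate. This leaves open how the loss grows with $n$, and whether better features could avoid it. Random Fourier features, kernel features or a pretrained network might all do better than random quartics.

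We show that, for a broad class of sources, no feature map does better by more than a constant factor. With $m=O(n^2)$, every sketch multiplies the number of samples needed for high accuracy by a factor of order $n^2$. Keeping a fixed fraction of the information requires a sketch of the same order of size as the whole cumulant tensor.

### 1.1 Contributions and Outline

- We prove that the optimal efficiency is $\Theta(\min\{1,m/n^4\})$ for regular symmetric sources with non-zero kurtosis (Theorem 4.1). The result covers all square-integrable feature maps and has no logarithmic factors. The Gaussian sketch of [1] attains this order.
- For every source density with finite Fisher information that is positive on an interval and zero elsewhere, we find the exact limit of the optimal efficiency between consecutive powers of $n$ (Theorem 4.2).
- We analyse a scheme that attains the optimal order of error for every $m\ge\frac32n(n+1)$ (Theorem 5.1). It needs no initialisation and decodes in $O(mn)$ operations.

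Section 2 fixes the definitions and Section 3 explains the method. Section 4 proves the main theorems and Section 5 treats the algorithm. Three lemmas are proved in the appendices.

### 1.2 Related Works

#### 1.2.1 Compressive Learning and ICA

The guarantees in [1, 2] are upper bounds for particular random features, derived from restricted isometry properties. Sheehan, Gonon and Davies [3] ask whether an identifiable statistic, such as the cumulant tensor, has minimal dimension. Theorem 4.1 shows that the order of its dimension is minimal once efficiency is required. For uncompressed data, Auddy and Yuan [4] obtained the minimax rate, which is $n^2/N$ in our normalisation.

#### 1.2.2 Generalised Method of Moments

Hansen [5] gave the best asymptotic covariance obtainable from a given list of moments. We optimise over the list itself, when its length is bounded and it must be chosen without knowing the parameter.

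#### 1.2.3 Streaming and Communication Bounds

Dudeja and Hsu [6] and Pensia *et al.* [7] prove memory–sample trade-offs for one non-Gaussian direction hidden in a Gaussian background. Their arguments use likelihood ratios against a common Gaussian law. Barnes, Han and Özgür [8] bound the Fisher information of individually quantised samples. Here all $n$ directions are non-Gaussian, and the constraint is on the number of averaged features.

#### 1.2.4 Limits of Fixed Features

Polynomial approximation barriers at the scales $n^k$ are known for random feature regression [9]. Dimension counting is a standard way to prove lower bounds for fixed features [10, 11], and Lemma 3.2 is a version of it. Those arguments work under one input distribution. In ICA the distribution rotates with the unknown parameter, and handling this is the new part of our proofs.

## 2 Background

### 2.1 Independent Component Analysis

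We use the whitened model $z=Qs$ of [1], with $Q\in O(n)$. Unless stated otherwise, the sources $s_1,\dots,s_n$ are independent with a common density $p$ satisfying the following assumption.

**Standing assumption.** The density $p$ is absolutely continuous and non-Gaussian, with mean 0 and variance 1. The set $\Omega=\{p>0\}$ is an interval. The function $\psi=-p'/p$ satisfies $J=\mathbb E\psi(s_1)^2<\infty$.

Integration by parts gives $\mathbb E\psi(s_1)=0$ and $\mathbb Es_1\psi(s_1)=1$, so $J>1$. We write $p_r=p^{\otimes r}$. For functions of $s$, the norms $\|\cdot\|_q$ and the inner product refer to $p_n$. Constants $c,C$ may depend on $p$ and on fixed auxiliary objects, but never on $n$, $m$, $N$ or $\Phi$.

**Definition 2.1 (Regular source).** The density $p$ is *regular* if it is even and positive on $\mathbb R$, $|\psi|$ is bounded by a polynomial, and for some $b>0$ and $\beta\ge1$,
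$$-\log p(x)/|x|^\beta\to b\qquad(|x|\to\infty).$$

Examples are the Laplace and logistic laws, and symmetric finite mixtures of Gaussian or Laplace laws. The kurtosis is $\kappa=\mathbb Es_1^4-3$.

For $\theta=(\theta_{ij})_{i<j}$, let $\Theta$ be the skew-symmetric matrix with these upper entries. The model $Qe^{\Theta}$ has, at $\theta=0$, the scores
$$\ell_{ij}(s)=\psi(s_i)s_j-\psi(s_j)s_i .$$
They are centred and orthogonal, with $\|\ell_{ij}\|_2^2=2(J-1)$. We measure error by $d(\hat Q,Q)=\min_P\|\hat QP-Q\|_F$, where $P$ ranges over signed permutations. Since $\|\Theta\|_F^2=2|\theta|^2$, the Cramér–Rao value of $N\,\mathbb Ed^2$ is
$$\mathcal R_0=\binom n2\Big/(J-1).$$

### 2.2 Compressive Learning

A *feature map* is a Borel function $\Phi:\mathbb R^n\to\mathbb R^m$ with $\mathbb E|\Phi(Qs)|^2<\infty$ for every $Q$. A *scheme* consists of a feature map and a number $\eta>0$, both independent of $N$, together with arbitrary measurable decoders $\Delta_N:\mathbb R^m\to O(n)$. It outputs
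$$\hat Q_N=\Delta_N\Big(\frac1N\sum_{t=1}^N\Phi(z_t)+\frac{\eta}{\sqrt N}\,\mathbf g\Big),\qquad \mathbf g\sim\mathcal N(0,I_m).$$
The independent noise may be arbitrarily small. It serves only to exclude pathological maps that store the dataset in the digits of one real number. If $\Phi$ is $C^1$ and $\Omega=\mathbb R$, we also allow $\eta=0$.

A scheme may depend on $p$, and may be randomised independently of $Q$ and the data. Its *risk* is the asymptotic mean squared error, with the usual truncation and with $Q$ drawn from Haar measure:
$$\mathcal R=\lim_{T\to\infty}\liminf_{N\to\infty}\mathbb E\min\{T,\;N\,d(\hat Q_N,Q)^2\}.$$
Lower bounds on $\mathcal R$ also bound the untruncated and worst-case risks.

### 2.3 Statistical Efficiency

Let $V=\operatorname{span}(1,\Phi_1,\dots,\Phi_m)$. Let $\Pi_Q$ be the orthogonal projection of $L^2(p_n)$ onto $\{f\circ Q:f\in V\}$. The information matrix $\mathcal I_\Phi(Q)$ of the sketch is the Gram matrix of the functions $\Pi_Q\ell_{ij}$. It is the inverse covariance in Hansen's theory [5]. Define
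$$\Lambda(w)=\big(\mathbb E_Q\|\Pi_Qw\|_2^2\big)^{1/2}.$$
This is a seminorm with $\Lambda(w)\le\|w\|_2$. By invariance of Haar measure, it is unchanged when the arguments of $w$ are permuted.

**Definition 2.2 (Efficiency).** The average fraction of Fisher information retained by $\Phi$ is
$$\operatorname{eff}(\Phi)=\frac{\mathbb E_Q\operatorname{tr}\mathcal I_\Phi(Q)}{2(J-1)\binom n2}=\frac{\Lambda(\ell_{12})^2}{2(J-1)}\in[0,1].$$
Its supremum over feature maps of size $m$ is $\operatorname{eff}_n(m)$, which is non-decreasing in $m$.

**Lemma 2.3 (Information bound).** *Every scheme of size $m$ has $\mathcal R\ge\mathcal R_0/\operatorname{eff}_n(m)$.*

*Proof.* See Appendix C. ∎

## 3 Principles of the Lower Bound

Suppose the score were the monomial $s_1s_2s_3s_4$. Its $\binom n4$ relabelled copies are orthonormal, so a space of dimension $m+1$ captures on average a fraction $O(m/n^4)$ of each. The true score involves only two sources, and the same count gives only $O(m/n^2)$. We cannot count over all rotated scores at once either, because two typical mixing matrices give almost mutually singular laws when $n$ is large.

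Instead, we regard the score as a signed density and split it into finitely many pieces. Each piece becomes an interaction of four sources after a small rotation of four axes. Such a rotation changes the data law by an amount that does not depend on $n$.

**Definition 3.1 (Balanced function).** An integrable function $h$ on $\mathbb R^r$ is *balanced along* $v\neq0$ if its integral over almost every line parallel to $v$ is zero. Equivalently, its Fourier transform vanishes on $v^\perp$.

We view functions on $\mathbb R^r$ as functions of $s_1,\dots,s_r$, and extend $R\in SO(r)$ by the identity to $\mathbb R^n$. If $h$ and $h\circ R$ vanish outside $\Omega^r$, a change of variables gives
$$\langle f\circ Q,\;h/p_r\rangle=\langle f\circ(QR),\;w\rangle,\qquad w=(h\circ R)/p_r.\tag{1}$$
If $h$ is balanced along $Re_j$, then $w$ has mean zero in $s_j$ when its other arguments are fixed.

**Lemma 3.2 (Dimension count).** *Let $\|\cdot\|_*$ be a seminorm on $V$. Let $(\lambda_S)$ be finitely many linear functionals with $\sum_S\lambda_S(f)^2\le B\|f\|_*^2$. Then, with $0/0=0$,*
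$$\sum_S\sup_{f\in V}\frac{\lambda_S(f)^2}{\|f\|_*^2}\le B(m+1).$$

*Proof.* The number $\sup_f\lambda_S(f)^2/\sum_{S'}\lambda_{S'}(f)^2$ is the $S$th diagonal entry of the orthogonal projector onto $\{(\lambda_{S'}(f))_{S'}:f\in V\}$. This projector has trace at most $m+1$. ∎

## 4 Efficiency Theory for Compressive ICA

**Theorem 4.1 (Size–efficiency law).** *Let $p$ be regular with $\kappa\ne0$. There are $c,C>0$, depending only on $p$, such that for all $n\ge4$ and $m\ge1$,*
$$c\min\{1,m/n^4\}\le\operatorname{eff}_n(m)\le C\min\{1,m/n^4\}.\tag{2}$$
*Gaussian quartic features attain the lower estimate in expectation. Every scheme of size $m$ has*
$$\mathcal R\ge c\,(n^2+n^6/m).\tag{3}$$
*For $m\ge\frac32n(n+1)$, the scheme of Section 5 has $\mathcal R\le C(n^2+n^6/m)$.*

The next theorem needs only the standing assumption. Let $\psi_k$ be the projection of $\psi$ in $L^2(p)$ onto the square-integrable polynomials of degree at most $k$. Put $J_k=\mathbb E\psi_k(s_1)^2$.

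**Theorem 4.2 (Exact limiting efficiency).** *Fix $k\ge2$. If $\binom{n+k}{k}\le m=o(n^{k+1})$, then*
$$\lim_{n\to\infty}\operatorname{eff}_n(m)=\frac{J_{k-1}-1}{J-1}.$$

**Corollary 4.3.**

1. *If $p$ is even, then $\operatorname{eff}_n(m)\to0$ whenever $m=o(n^4)$.*
2. *If $p$ is even and $\mathbb Es_1^6=\infty$, then $\operatorname{eff}_n(n^a)\to0$ for every fixed integer $a$. This includes the Student $t_3$ law used in [1].*
3. *Sketches of polynomial size can have efficiency tending to 1 if and only if $\psi$ is a polynomial on $\Omega$.*
4. *For Laplace sources, $\operatorname{eff}_n(m)\to1/6$ whenever $\binom{n+4}4\le m=o(n^6)$.*

*Proof.* We combine Theorem 4.2 with monotonicity in $m$. For even $p$ the function $\psi$ is odd, so $J_2=J_1=1$. This gives 1. If $\mathbb Es_1^6=\infty$, no polynomial of degree at least 3 is square-integrable, which gives 2. Item 3 holds because $J_k=J$ exactly when $\psi=\psi_k$. For the Laplace law, $J=2$, $\mathbb Es_1^4=6$ and $\mathbb Es_1^6=90$. Projecting onto $s_1^3-6s_1$ gives $J_4-1=J_3-1=(3-6)^2/(90-36)=1/6$. ∎

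The theorems rest on two lemmas. For regular $p$, put $u(x)=b\sum_i|x_i|^\beta$ on $\mathbb R^r$. For every $\epsilon\in(0,1)$,
$$C_\epsilon^{-1}e^{-(1+\epsilon)u}\le p_r\le C_\epsilon e^{-(1-\epsilon)u}.\tag{4}$$
Let $\mathcal G_r$ be the space of functions $h$ satisfying a bound $|h|\le C_\epsilon e^{-(1-\epsilon)u}$ almost everywhere, for every such $\epsilon$. Since $u^{1/\beta}$ is a norm, $u(x-y)\ge(1-\epsilon)u(x)-C_\epsilon$ for $y$ in a bounded set. Hence $\mathcal G_r$ is closed under convolution with compactly supported finite signed measures.

Let $\mathcal U$ be the set of $R\in SO(4)$ with $0.9u(x)<u(Rx)<1.1u(x)$ for all $x\ne0$. By homogeneity, it is an open neighbourhood of the identity.

**Lemma 4.4 (Balanced functions with regular tails).** *Let $p$ be regular and $R\in\mathcal U$. If $h\in\mathcal G_4$ is balanced along all four columns of $R$, then $\Lambda(h/p_4)^2\le Cm/n^4$ for $n\ge4$.*

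*Proof.* See Appendix A. ∎

**Lemma 4.5 (Balanced functions with compact support).** *Let $r=k+2$, let $A\subset\Omega$ be a compact interval, and let $R\in SO(r)$ satisfy $RA^r\subset\Omega^r$. If $h$ is bounded, supported in $RA^r$ and balanced along $Re_3,\dots,Re_r$, then $\Lambda(h/p_r)^2\le Cm/n^k$ for $n\ge r$.*

*Proof.* See Appendix B. ∎

### 4.1 Proof of Theorem 4.1

Let $\nu=\ell_{12}\,p_2$, which lies in $\mathcal G_2$. We will write $\nu\otimes p_2$ as a finite sum of functions covered by Lemma 4.4.

**Step 1: the score is a fourth derivative.** Since $p$ is even, $\nu$ changes sign under the reflection that reverses $v$, for each $v\in\{e_1,e_2,e_1+e_2,e_1-e_2\}$. It is therefore balanced along these four directions.

Suppose $h\in\mathcal G_2$ is balanced along $v$. For almost every $x$, define
$$h^v(x)=\int_{-\infty}^0h(x+tv)\,dt=-\int_0^\infty h(x+tv)\,dt .$$
Then $\partial_vh^v=h$ in the sense of distributions. By convexity, $u(x+tv)\ge u(x)$ on at least one of the two half-lines. Using that half-line, for $\epsilon<1/2$,
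$$|h^v(x)|\le C_\epsilon e^{-(1-2\epsilon)u(x)}\int_{\mathbb R}e^{-\epsilon u(x+tv)}dt\le C'_\epsilon e^{-(1-2\epsilon)u(x)}.$$
Thus $h^v\in\mathcal G_2$.

Suppose $h$ is also balanced along a direction $v'$ not parallel to $v$. The identity $\hat h(\xi)=\mathrm i(v\cdot\xi)\widehat{h^v}(\xi)$ shows that $\widehat{h^v}$ vanishes on $v'^\perp\setminus\{0\}$. By continuity it also vanishes at 0. So $h^v$ remains balanced along $v'$.

We can therefore integrate $\nu$ along the four directions in turn. Tensoring the result with $p_2$ gives $g\in\mathcal G_4$ with
$$\nu\otimes p_2=H(\partial)g,\qquad H(\xi)=\xi_1\xi_2(\xi_1^2-\xi_2^2).\tag{5}$$

**Step 2: the operator is harmonic.** The polynomial $H$ is harmonic. So is $P_R(\xi)=\prod_{j=1}^4(Re_j\cdot\xi)$ for every $R\in SO(4)$. The harmonic quartic forms on $\mathbb R^4$ are an irreducible representation of $SO(4)$, so the $P_R$ span them.

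A linear functional that annihilates $P_R$ for all $R\in\mathcal U$ does so for all $R\in SO(4)$, by analyticity and connectedness. Hence the $P_R$ with $R\in\mathcal U$ already span, and there is a finite sum
$$H=\sum_jc_jP_{R'_j},\qquad R'_j\in\mathcal U.\tag{6}$$

**Step 3: smoothing.** The distributions $P_{R'_j}(\partial)g$ need not be functions, so we treat high frequencies separately.

Choose $R_1,\dots,R_4\in\mathcal U$ such that any four vectors, one column from each matrix, are linearly independent. This is possible because each of the finitely many determinants involved is a non-zero analytic function on the connected manifold $SO(4)^4$.

Let $\sigma_v$ be the law of $\tau v$, where the scalar $\tau$ has a fixed $C_c^\infty$ density. With $\delta_0$ the Dirac mass, put
$$\omega_a=(\delta_0-\sigma_{R_ae_1})*\dots*(\delta_0-\sigma_{R_ae_4}),\qquad \chi_0=\delta_0,\qquad\chi_a=\chi_{a-1}*(\delta_0-\omega_a)$$
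for $a=1,\dots,4$. The Fourier transform of $\omega_a$ vanishes on each hyperplane $(R_ae_j)^\perp$.

Every term in the expansion of $\delta_0-\omega_a$ contains a factor $\sigma_v$ with $v$ a column of $R_a$. So every term of $\chi_4$ contains four such factors in linearly independent directions. It follows that $\chi_4\in C_c^\infty(\mathbb R^4)$.

Telescoping gives $\delta_0=\chi_4+\sum_a\omega_a*\chi_{a-1}$. Together with (5) and (6), this yields
$$\nu\otimes p_2=\sum_jc_j\big(P_{R'_j}(\partial)\chi_4\big)*g+\sum_{a=1}^4\omega_a*\chi_{a-1}*(\nu\otimes p_2).$$
Each summand lies in $\mathcal G_4$ and is balanced along the columns of a rotation in $\mathcal U$. The decomposition depends only on $p$. Dividing by $p_4$ and applying Lemma 4.4 to each summand gives
$$\Lambda(\ell_{12})^2\le Cm/n^4 .$$
This proves the upper estimate in (2), and Lemma 2.3 gives (3). Neither conclusion uses $\kappa\ne0$.

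**Step 4: attainment.** Let $\Phi_j(z)=\langle\mathbf A_j,z^{\otimes4}\rangle_F$, with independent standard Gaussian tensors $\mathbf A_j$. By rotational invariance we may take $Q=I$. The function $f=\sum_j(\mathbf A_j)_{1112}\Phi_j$ lies in $V$ and satisfies
$$\mathbb E_{\mathbf A}f(s)=m\,s_1^3s_2,\qquad\mathbb E_{\mathbf A}f(s)^2=m|s|^8+m(m+1)s_1^6s_2^2 .$$
Integration by parts gives $\langle s_1^3s_2,\ell_{12}\rangle=-\kappa$. By Cauchy–Schwarz,
$$\mathbb E_{\mathbf A}\|\Pi_Q\ell_{12}\|_2^2\ge\frac{(\mathbb E_{\mathbf A}\langle f,\ell_{12}\rangle)^2}{\mathbb E_{\mathbf A}\|f\|_2^2}\ge\frac{c\,m}{n^4+m}.$$
This is the lower estimate in (2). The last assertion of the theorem follows from Theorem 5.1. ∎

### 4.2 Proof of Theorem 4.2

We first prove the following claim.

*Let $w\in L^2(p_2)$ be orthogonal to all square-integrable polynomials of degree less than $k$. If $m=o(n^k)$, then $\sup_\Phi\Lambda(w)\to0$.*

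Consider the functions $(\partial_a^k\varphi)/p_2$, with $a\in\mathbb R^2$ a unit vector and $\varphi\in C_c^\infty(\Omega^2)$. If an element of $L^2(p_2)$ is orthogonal to all of them, then by polarisation all its distributional derivatives of order $k$ vanish on $\Omega^2$. As $\Omega^2$ is connected, that element is a polynomial of degree less than $k$. Hence $w$ lies in the closed span of these functions. Since $\Lambda\le\|\cdot\|_2$, it suffices to treat $w=(\partial_a^k\varphi)/p_2$.

Let $r=k+2$ and choose $\zeta\in C_c^\infty(\Omega)$ with integral 1. Choose a compact interval $A\subset\Omega$ such that $\varphi\otimes\zeta^{\otimes k}$ is supported in the interior of $A^r$.

Let $R$ rotate $k^{-1/2}(e_3+\dots+e_r)$ towards $a$ through an angle $\alpha>0$, fixing the orthogonal complement of these two vectors. For small $\alpha$, the set $RA^r$ contains the support above and lies in $\Omega^r$. For each $j\ge3$, the first two coordinates of $Re_j$ form the vector $c_\alpha a$, where $c_\alpha=k^{-1/2}\sin\alpha$. Put
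$$h=\partial_{Re_3}\cdots\partial_{Re_r}(\varphi\otimes\zeta^{\otimes k}).$$
Lemma 4.5 gives $\Lambda(h/p_r)^2\le Cm/n^k$. Integrating $h$ over its last $k$ variables removes every term with a derivative in one of them. Therefore
$$\mathbb E[\,h/p_r\mid s_1,s_2\,]=c_\alpha^k\,w .$$

Now form $\lfloor(n-2)/k\rfloor$ copies of $h/p_r$, keeping $s_1,s_2$ and using disjoint blocks of the other sources. The copies have the same value of $\Lambda$ and are conditionally independent given $s_1,s_2$. Their average is therefore within $Cn^{-1/2}$ of $c_\alpha^kw$ in $L^2$. Hence
$$\Lambda(w)\le C\big(\sqrt{m/n^k}+n^{-1/2}\big),$$
which proves the claim.

By Fubini's theorem, the square-integrable polynomials in two variables are spanned by products of square-integrable univariate polynomials. Expanding in orthonormal polynomials, the projection of $\ell_{12}$ onto those of total degree at most $k$ is
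$$\ell^{(k)}=\psi_{k-1}(s_1)s_2-\psi_{k-1}(s_2)s_1,\qquad\|\ell^{(k)}\|_2^2=2(J_{k-1}-1).$$
Apply the claim, with $k+1$ in place of $k$, to $\ell_{12}-\ell^{(k)}$. This gives $\Lambda(\ell_{12})\le\|\ell^{(k)}\|_2+o(1)$ uniformly in $\Phi$, which is the required upper bound.

Conversely, take as features the $\binom{n+k}k$ monomials of degree at most $k$, each multiplied by $e^{-\epsilon|z|^2}$. Their span is rotation invariant and contains $\ell^{(k)}e^{-\epsilon|s|^2}$. For fixed $n$, this function tends to $\ell^{(k)}$ in $L^2$ as $\epsilon\to0$. Thus $\sup_\Phi\Lambda(\ell_{12})\ge\|\ell^{(k)}\|_2$. ∎

### 4.3 Discussion

The loss comes from fixing the features in advance. The $\binom n2$ features $\ell_{ij}(Q_0^Tz)$ retain all the information at one given matrix $Q_0$. By Theorem 4.1 and Markov's inequality, a sketch of size $o(n^4)$ can retain a fixed fraction of it only on a set of vanishing Haar measure.

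The exact order in Theorem 4.1 uses the common source law. If $s_1$ and $s_2$ have different kurtoses, then $(|s|^2-n)s_1s_2$ has squared norm $O(n)$ and inner product $\kappa_2-\kappa_1$ with their score. The $O(n^2)$ features $zz^T$ and $|z|^2zz^T$ then retain a fraction at least $c/n$ of the information about that pair. Over the class of possibly different sources in Theorem 5.1, the worst-case order is still $n^2+n^6/m$, once the class is large enough to contain Laplace sources.

## 5 An Order-Optimal CICA Algorithm

The algorithmic ingredients of this section are known. Kuleshov, Chaganty and Liang [13] jointly diagonalise random contractions of a tensor. The first-order term $\Xi$ below is Cardoso's [12]. He and Kressner [14] follow a randomised eigendecomposition with quasi-Newton refinement. What we add is the calculation showing that three or more contractions match (3).

### 5.1 Sketch and Decoder

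Let $K=\lfloor 2m/(n(n+1))\rfloor\ge3$. Draw independent standard Gaussian elements $G_1,\dots,G_K$ of the space of symmetric matrices with the Frobenius inner product. The sketch consists of the symmetric matrices
$$Y_k=\frac1N\sum_{t=1}^NW(z_t;G_k),\qquad W(z;G)=(z^TGz-\operatorname{tr}G)\,zz^T-2G .$$
They have at most $m$ distinct entries in total. For a family of matrices $(B_k)$, we write $B_{ij}\in\mathbb R^K$ for the vector of their $(i,j)$ entries.

**Algorithm 1 (One-step compressive ICA).**

1. Compute an orthogonal eigenvector matrix $U$ of $Y_1$.
2. Form $B_k=U^TY_kU$ for $k=1,\dots,K$.
3. Set $X_{ij}=(B_{jj}-B_{ii})\cdot B_{ij}\,/\,|B_{jj}-B_{ii}|^2$, with $0/0=0$.
4. Return $\hat Q=Ue^X$, which is orthogonal because $X$ is skew-symmetric.

**Theorem 5.1.** *Let the sources be independent and standardised, not necessarily identically distributed, with $\mathbb Es_i^8\le M$ and kurtoses $|\kappa_i|\ge1/M$. Let $m\ge\frac32n(n+1)$. Then Algorithm 1 has $\mathcal R\le C(n^2+n^6/m)$, even with $\limsup$ in place of $\liminf$. Moreover, for every $Q$, $N$ and $\xi\in(0,1)$, with probability at least $1-\xi$,*
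$$d(\hat Q,Q)\le C\sqrt{\frac{n^2+n^6/m}{\xi N}}+\frac{C\,m^2n^{10}}{\xi^6N}.\tag{7}$$
*Here $C$ depends only on $M$.*

*Proof.* We have $W(Qs;G)=QW(s;Q^TGQ)Q^T$, and the algorithm is equivariant. So we may take $Q=I$. Expanding fourth moments gives $Y_k=D_k+E_k$, where $D_k=\operatorname{diag}(\kappa_i(G_k)_{ii})$ and $E_k$ is centred given the $G_k$. Put
$$L^2=\sum_k\|D_k\|_F^2,\qquad\varepsilon^2=\sum_k\|E_k\|_F^2,\qquad\gamma=\min_{i\ne j}|(D_1)_{ii}-(D_1)_{jj}|.$$
For a pair $i\ne j$, write $\delta=D_{jj}-D_{ii}\in\mathbb R^K$ and $\Xi_{ij}=\delta\cdot E_{ij}/|\delta|^2$. Set $\Xi_{ii}=0$.

*Deterministic bound.* We show that
$$d(\hat Q,I)\le\|\Xi\|_F+C\sqrt n\,L^2\varepsilon^2/\gamma^4.\tag{8}$$
Let $t=\varepsilon/\gamma$ and $\rho=L/\gamma\ge1/2$. Fix a small absolute constant $c_0$. If $\rho t>c_0$, then (8) follows from $d\le2\sqrt n$. So assume $\rho t\le c_0$.

A signed permutation of the columns of $U$ has the same effect on $\hat Q$. By Weyl's inequality, we may thus assume that $U_{jj}\ge0$ and that the $j$th eigenvalue $\lambda_j$ of $Y_1$ is within $\varepsilon$ of $(D_1)_{jj}$. Since $(\lambda_j-(D_1)_{ii})U_{ij}=(E_1U)_{ij}$, the off-diagonal part of $U$ has Frobenius norm at most $2t$. Hence
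$$\|U-I\|_F^2\le2\sum_j(1-U_{jj}^2)\le8t^2,$$
and $U=e^Z$ with $Z$ skew-symmetric and $\|Z\|_F\le Ct$.

Expanding the exponentials gives
$$B_k=D_k+E_k+D_kZ-ZD_k+F_k,\qquad\Big(\sum_k\|F_k\|_F^2\Big)^{1/2}\le CLt^2\le C\varepsilon .$$
So $B_{ij}=E_{ij}-Z_{ij}\delta+F_{ij}$. The vector $\hat\delta=B_{jj}-B_{ii}$ satisfies $|\hat\delta-\delta|\le C\varepsilon\le Ct|\delta|$, and therefore $\big|\hat\delta/|\hat\delta|^2-\delta/|\delta|^2\big|\le Ct/|\delta|$. It follows that
$$|X_{ij}+Z_{ij}-\Xi_{ij}|\le C\big(t|E_{ij}|/\gamma+t|Z_{ij}|+|F_{ij}|/\gamma\big).$$
Summing squares gives $\|X+Z-\Xi\|_F\le C\rho t^2$. As $\|\Xi\|_F\le t$, we get $\|X\|_F\le Ct$. Thus $\|e^Ze^X-I-\Xi\|_F\le C\rho t^2$, which proves (8).

*Variance.* Write
$$s^TGs-\operatorname{tr}G=\sum_j\Big[G_{jj}(s_j^2-1)+2s_j\sum_{i<j}G_{ij}s_i\Big].$$
Two applications of the martingale inequality (10) in Appendix A bound its $L^4$ norm by $C\|G\|_F$. By Cauchy–Schwarz, each entry of $W(s;G)$ has variance at most $C\|G\|_F^2$.

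Since $W$ is linear in $G$, the variable $\Xi_{ij}$ is the centred sample mean of $W(s;\bar G)_{ij}$, where $\bar G=\sum_k\delta_kG_k/|\delta|^2$. Let $A=\kappa_je_je_j^T-\kappa_ie_ie_i^T$. Then $\delta_k=\langle G_k,A\rangle_F$, so $\delta\sim\mathcal N(0,\|A\|_F^2I_K)$. The components $G_k^\perp$ orthogonal to $A$ are independent of $\delta$. Consequently
$$\bar G=\frac{A}{\|A\|_F^2}+\sum_k\frac{\delta_kG_k^\perp}{|\delta|^2},\qquad\mathbb E\|\bar G\|_F^2=\frac1{\kappa_i^2+\kappa_j^2}\Big(1+\frac{n(n+1)/2-1}{K-2}\Big).$$
Summing over pairs gives
$$N\,\mathbb E\|\Xi\|_F^2\le C(n^2+n^6/m).\tag{9}$$

We also have $\mathbb EL^2\le CKn$, $\mathbb E\varepsilon^2\le CKn^4/N$ and $\mathbb P(\gamma\le x)\le Cn^2x$. The last term of (8) is therefore $O_P(1/N)$, and (9) gives the risk bound. Markov's inequality and a union bound give (7). ∎

### 5.2 Practicalities

The operator takes $O(m)$ memory, and each sample costs $O(m)$ operations. Decoding costs $O(mn)$ operations, counting the eigendecomposition and the exponential as $O(n^3)$. The second term of (7) is crude. It shows only that the optimal rate is reached after polynomially many samples.

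## 6 Conclusion

For regular symmetric sources with non-zero kurtosis, order $n^2$ features identify the ICA mixing matrix, while order $n^4$ features are needed to estimate it with non-vanishing efficiency. Between these sizes, each factor saved in sketch size is paid for by the same factor in sample size, whatever the features.

Three problems remain open. Theorem 4.2 does not give the exact efficiency when $m$ is a fixed fraction of $\binom nk$. Our lower bounds are asymptotic in $N$, and a finite-sample version would have to account for the precision of the sketch. Finally, for heavy-tailed sources we have shown that non-vanishing efficiency requires superpolynomial size, but not how large that size must be.

## Appendix A: Proof of Lemma 4.4

Burkholder's inequality [15] and Minkowski's inequality give an absolute constant $C_0$ such that martingale differences $\Delta_i$ satisfy
$$\Big\|\sum_i\Delta_i\Big\|_4^2\le C_0\sum_i\|\Delta_i\|_4^2.\tag{10}$$

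Let $w=(h\circ R)/p_4$. By (4) and the definition of $\mathcal U$, for small $\epsilon$,
$$\|w\|_4^4=\int\frac{|h\circ R|^4}{p_4^3}\le C\int e^{-[3.6(1-\epsilon)-3(1+\epsilon)]u}<\infty,$$
$$\int\frac{p_4^3}{(p_4\circ R)^2}\le C\int e^{-[3(1-\epsilon)-2.2(1+\epsilon)]u}<\infty .$$

For $S=\{i_1<i_2<i_3<i_4\}$, put $w_S=w(s_{i_1},\dots,s_{i_4})$. This function has mean zero in each argument separately. Grouping a sum $\sum_Sa_Sw_S$ by $i_4$ therefore gives martingale differences. For fixed $i_4$, grouping by $i_3$ gives martingale differences for the filtration that reveals $s_{i_4}$ first and then $s_1,s_2,\dots$. The same holds for $i_2$ and $i_1$. Four applications of (10) yield
$$\Big\|\sum_Sa_Sw_S\Big\|_4^2\le C_0^4\|w\|_4^2\sum_Sa_S^2 .$$
By duality, $\sum_S\langle F,w_S\rangle^2\le C\|F\|_{4/3}^2$ for every $F$. Define
$$b_S(Q)=\sup_{f\in V}\frac{\langle f\circ Q,w_S\rangle^2}{\|f\circ Q\|_{4/3}^2}.$$
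Lemma 3.2 gives $\sum_Sb_S(Q)\le C(m+1)$ for every $Q$. Permuting the columns of $Q$ shows that $\mathbb E_Qb_S$ does not depend on $S$. Hence $\mathbb E_Qb_{S_0}\le Cm/n^4$, where $S_0=\{1,2,3,4\}$.

Since $R$ moves only four coordinates, Hölder's inequality gives
$$\|f\circ(QR)\|_{4/3}^{4/3}\le\Big(\int f(QRs)^2p_n(Rs)\,ds\Big)^{2/3}\Big(\int\frac{p_4^3}{(p_4\circ R)^2}\Big)^{1/3}\le C\|f\circ Q\|_2^{4/3}.$$
With (1), this shows that
$$\|\Pi_Q(h/p_4)\|_2^2=\sup_{f\in V}\frac{\langle f\circ Q,h/p_4\rangle^2}{\|f\circ Q\|_2^2}\le C\,b_{S_0}(QR).$$
The matrix $QR$ is Haar distributed, so taking expectations completes the proof. ∎

## Appendix B: Proof of Lemma 4.5

The function $w=(h\circ R)/p_r$ is bounded and supported in $A^r$. It has mean zero in each of its last $k$ arguments. For a $k$-subset $S$ of $\{3,\dots,n\}$, listed in increasing order, put $w_S=w(s_1,s_2,s_S)$.

Let $\mathcal A=\{i:s_i\in A\}$, and let $1_S$ be the indicator of the event $\{1,2\}\cup S\subset\mathcal A$. Define
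$$b_S(Q)=\sup_{f\in V}\frac{\mathbb E[f(Qs)w_S]^2}{\mathbb E[f(Qs)^21_S]},\qquad\tilde b_S(Q,\mathcal A)=\sup_{f\in V}\frac{\mathbb E[f(Qs)w_S\mid\mathcal A]^2}{\mathbb E[f(Qs)^2\mid\mathcal A]}.$$

Given $\mathcal A$, the sources are independent, and $w_S=0$ unless $1_S=1$. The remaining $w_S$ are conditionally orthogonal. Indeed, for $j\in S\setminus S'$, the integral of $w_Sw_{S'}$ against $p(s_j)$ over $s_j\in A$ is zero. They are also bounded by $\|w\|_\infty$. Bessel's inequality and Lemma 3.2 give
$$\sum_S\tilde b_S\le\|w\|_\infty^2(m+1).$$

By Cauchy–Schwarz,
$$|\mathbb Ef(Qs)w_S|\le\mathbb E\Big[\tilde b_S^{1/2}\,1_S\,\mathbb E[f(Qs)^2\mid\mathcal A]^{1/2}\Big]\le(\mathbb E\tilde b_S)^{1/2}\,\mathbb E[f(Qs)^21_S]^{1/2}.$$
So $b_S\le\mathbb E\tilde b_S$, and $\sum_Sb_S(Q)\le C(m+1)$ for every $Q$. Permutation invariance now gives $\mathbb E_Qb_{S_0}\le C(m+1)/\binom{n-2}k$, where $S_0=\{3,\dots,r\}$.

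On the compact set $A^r$, the ratio $(p_r\circ R)/p_r$ is bounded below by a positive constant. Hence $\|f\circ Q\|_2^2\ge c\,\mathbb E[f(QRs)^21_{S_0}]$. By (1), $\|\Pi_Q(h/p_r)\|_2^2\le C\,b_{S_0}(QR)$. Taking expectations completes the proof. ∎

## Appendix C: Proof of Lemma 2.3

This is Le Cam's local asymptotic argument, applied to the sketch. By conditioning and Fatou's lemma, we may assume that the scheme is deterministic. Fix $Q$ and $\theta$, and let the true mixing matrix be $Q_N=Qe^{\Theta/\sqrt N}$. Put
$$\Sigma=\operatorname{Cov}\Phi(Qs),\qquad\Gamma=\mathbb E[\Phi(Qs)\ell^T],\qquad\ell=(\ell_{ij})_{i<j}.$$
Then $\mathcal I_\Phi(Q)=\Gamma^T\Sigma^+\Gamma$, and the range of $\Gamma$ lies in that of $\Sigma$. The decoder's input is an affine function of
$$y_N=N^{-1/2}\sum_t\big(\Phi(z_t)-\mathbb E\Phi(Qs)\big)+\eta\,\mathbf g.$$

**Gaussian limit.** We have $\sqrt p\in H^1(\mathbb R)$ and $x\sqrt{p(x)}\in L^2(\mathbb R)$. Hence $(s_j\partial_i-s_i\partial_j)\sqrt{p_n}\in L^2(\mathbb R^n)$ for $i\neq j$. The path $t\mapsto Qe^{t\Theta}$ is thus differentiable in quadratic mean, with score $\theta\cdot\ell$. Local asymptotic normality and Le Cam's third lemma [16, Theorem 7.2 and Example 6.7] give, under $Q_N$,
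$$y_N\Rightarrow\mathcal N(\Gamma\theta,\;\Sigma+\eta^2I).\tag{11}$$

This convergence also holds in total variation. To see this, consider any weakly convergent sequence formed by adding a fixed non-degenerate Gaussian to independent remainders. The remainders converge weakly, by Lévy's continuity theorem. The densities of the sums then converge pointwise, and Scheffé's lemma gives convergence in total variation. This settles the case $\eta>0$.

Now let $\eta=0$, $\Phi\in C^1$ and $\Omega=\mathbb R$. After discarding affinely redundant features, the vectors $\partial_j\Phi(x)$ span $\mathbb R^m$. So $(x_1,\dots,x_m)\mapsto\sum_t\Phi(x_t)$ is a submersion at some point of $\mathcal B^m$, for a large open centred ball $\mathcal B$. For independent uniform $x_t\in\mathcal B$, the law of this sum has a non-zero absolutely continuous part.

Prokhorov's theorem (see [17] for $\mathbb R^m$) states that the central limit theorem holds in total variation for a law with finite non-singular covariance if some convolution power has such a part. It therefore applies to $\Phi(x)$ with $x$ uniform on $\mathcal B$.

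The law of $Q's$ dominates $2c$ times the uniform law on $\mathcal B$, for some $c>0$ and every $Q'\in O(n)$. With probability tending to 1, at least $\lfloor cN\rfloor$ samples come from this mixture component. Separating off that many shows that $y_N$ is within $o(1)$, in total variation, of a fixed non-degenerate Gaussian plus an independent remainder. So (11) again holds in total variation.

**Reduction to estimating $\theta$.** Let $P$ attain the minimum in $d(\hat Q_N,Q)$. Let $\hat\theta$ be the upper entries of the skew-symmetric part of $\sqrt N\,Q^T\hat Q_NP$. For fixed $Q$, this is a function of $y_N$.

Distinct signed permutations are at Frobenius distance at least 2. So if $Nd(\hat Q_N,Q_N)^2\le T$ and $N$ is large, the same $P$ attains $d(\hat Q_N,Q_N)$. Since $\sqrt N(e^{\Theta/\sqrt N}-I)\to\Theta$, we obtain, uniformly over the data,
$$\min\{T,\;Nd(\hat Q_N,Q_N)^2\}\ge\min\{T,\;2|\hat\theta-\theta|^2\}-o(1).$$

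**Averaging.** Draw $Q$ from Haar measure and, independently, $\theta\sim\mathcal N(0,\tau^2I)$. Then $Q_N$ is also Haar distributed. In the Gaussian model (11), the posterior covariance of $\theta$ is
$$\mathbf C_Q=\big(\Gamma^T(\Sigma+\eta^2I)^{-1}\Gamma+\tau^{-2}I\big)^{-1}\succeq\big(\mathcal I_\Phi(Q)+\tau^{-2}I\big)^{-1}.$$
By Anderson's lemma [16, Lemma 8.5], the posterior mean minimises the truncated quadratic loss. Total variation convergence and Fatou's lemma give
$$\liminf_N\mathbb E\min\{T,\;Nd(\hat Q_N,Q_N)^2\}\ge\mathbb E_Q\,\mathbb E_{x\sim\mathcal N(0,\mathbf C_Q)}\min\{T,\;2|x|^2\}.$$

Let $T\to\infty$ and write $q=\binom n2$. Every positive definite $q\times q$ matrix $B$ satisfies $\operatorname{tr}B^{-1}\ge q^2/\operatorname{tr}B$. With Jensen's inequality, this yields
$$\mathcal R\ge2\,\mathbb E_Q\operatorname{tr}\mathbf C_Q\ge\frac{2q^2}{2q(J-1)\operatorname{eff}(\Phi)+q\tau^{-2}}.$$
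Letting $\tau\to\infty$ gives $\mathcal R\ge\mathcal R_0/\operatorname{eff}(\Phi)\ge\mathcal R_0/\operatorname{eff}_n(m)$. ∎
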